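# LEAST SQUARES POLICY EVALUATION WITH INFINITELY MANY FEATURES: CONVERGENCE AND SHARP STEPSIZE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the λ-LSPE method of Nedić and Bertsekas for discounted policy evaluation, allowing a general state space and infinitely many features. We prove that its last iterate converges with probability 1 on geometrically ergodic chains, under a growth condition that links the stepsizes to the features and holds automatically in the finite case. No projection or averaging is used, and the cost function need not be smooth or representable. We also show that, in the worst case, the condition is necessary up to a logarithmic factor. If the effective number of features at resolution $\tau$ is $O(\tau^\theta)$, the unit stepsize works on all such problems exactly when $\theta<1/2$, and the threshold for the class of all square-summable, nonsummable stepsizes is $\theta=2/3$. When the proximal coefficient of the method grows like $t^\nu$ with $1/2<\nu\le1$, every stepsize in this class works with every bounded feature map.

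## 1. INTRODUCTION

This paper deals with simulation-based evaluation of a stationary policy when the linear approximation architecture may be infinite-dimensional. Under the policy, the state $x_t$ is a Markov chain with transition kernel $P$ on a standard Borel space $\mathcal X$. Given a bounded measurable transition cost $g$ and a discount factor $\alpha\in(0,1)$, the function to be approximated is

$$J(x)=E\left[\sum_{t=0}^\infty\alpha^t g(x_t,x_{t+1})\;\Big|\;x_0=x\right].$$

Nedić and Bertsekas [NeB03] introduced the λ-least squares policy evaluation method (λ-LSPE) for this problem. For a finite ergodic chain and linearly independent features, their Proposition 2.1 gives convergence with probability 1 for all deterministic stepsizes with

$$\sum_{t=0}^\infty\gamma_t=\infty,\qquad\sum_{t=0}^\infty\gamma_t^2<\infty.\tag{1.1}$$

The limit is the TD(λ) solution of Tsitsiklis and Van Roy [TsV97]. Bertsekas, Borkar, and Nedić [BBN04] later proved convergence for a range of constant stepsizes that includes 1. Yu and Bertsekas [YuB09] showed that the constant-stepsize method is asymptotically equivalent to Boyan's LSTD(λ) [Boy02], and Chandak, Borkar, and Dolhare [CBD21] obtained a concentration bound. All of these results assume finitely many features. Jung and Polani [JuP07] implemented λ-LSPE with kernels, but we know of no convergence theorem for the method in infinite dimension.

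The closest infinite-dimensional results concern other methods. Duan, Wang, and Wainwright [DWW21] and Duan and Wainwright [DuW22] give finite-sample upper and lower bounds for kernel LSTD, which solves a single regularized equation. Berthier, Kobeissi, and Bach [BKB22] bound the expected error of kernel TD(0), assuming that the architecture is dense and that $J$ satisfies a smoothness condition. For Markovian data they use a ridge term, a projection, and averaging.

Two difficulties arise for λ-LSPE in infinite dimension. Its mean iteration is no longer a strict contraction. Moreover, its quadratic penalty is centered at the current iterate, so the penalty delays the fitting of noise but does not prevent it. We show that the outcome is governed by a number $\tau_t$, computed from the parameters of the method, and a function $L$, which counts effective features. The method converges if $L(\tau_t)=O(t/\log^5t)$, and it can fail once $L(\tau_t)$ is of order $t$. The first statement contains the convergence theorems of [NeB03] and [BBN04] for the method with a positive proximal coefficient. The second shows that their stepsize conditions do not suffice in infinite dimension, and that λ-LSPE may fail where LSTD(λ) converges.

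Section 2 describes the method and states the convergence results. Section 3 states the converse and derives the thresholds. The proofs are given in Sections 4 and 5.

## 2. THE λ-LSPE METHOD WITH INFINITELY MANY FEATURES

Let $\mathcal H$ be $\Re^K$ or $\ell^2$, with norm $\|\cdot\|$ and inner product $u'v$, and let $\phi:\mathcal X\to\mathcal H$ be measurable. We approximate $J(x)$ by $\phi(x)'r$. A single trajectory $x_0,x_1,\ldots$ is generated from an arbitrary initial distribution.

Fix $\lambda\in[0,1]$. Given $r_t$, let $\hat r_t$ minimize

$$\delta_t\|r-r_t\|^2+\sum_{m=0}^t\left(\phi(x_m)'(r-r_t)-\sum_{k=m}^t(\alpha\lambda)^{k-m}d_t(x_k,x_{k+1})\right)^2,$$

where $\delta_t>0$ and $d_t(x,y)=g(x,y)+(\alpha\phi(y)-\phi(x))'r_t$. The next iterate is $r_t+\gamma_t(\hat r_t-r_t)$. Equivalently,

$$r_{t+1}=r_t+\gamma_t(\delta_tI+S_t)^{-1}(A_tr_t+b_t),\tag{2.1}$$

where $S_t=\sum_{m=0}^t\phi(x_m)\phi(x_m)'$ and

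$$A_t=\sum_{0\le m\le k\le t}(\alpha\lambda)^{k-m}\phi(x_m)\big(\alpha\phi(x_{k+1})-\phi(x_k)\big)',$$

$$b_t=\sum_{0\le m\le k\le t}(\alpha\lambda)^{k-m}\phi(x_m)g(x_k,x_{k+1}).$$

When $\delta_t$ is constant, this is the iteration of [NeB03] without any change.

### 2.1 Interpretation

Define

$$\varepsilon_t=\frac{\delta_t}{t+1},\qquad h_t=\frac{\gamma_t}{\varepsilon_t},\qquad\tau_t=\frac1{\varepsilon_t}+\sum_{k=0}^{t-1}h_k.\tag{2.2}$$

The informal meaning of $\tau_t$ is as follows. In a direction where the feature covariance has an eigenvalue $\mu\ll\varepsilon_t$, iteration $t$ fits a fraction of about $h_t\mu$ of the residual. By time $t$, the data have therefore had little effect on directions with $\mu\ll1/\tau_t$. Thus $1/\tau_t$ acts as a regularization parameter, as in iterated Tikhonov regularization (Hanke and Groetsch [HaG98]) and early stopping (Raskutti, Wainwright, and Yu [RWY14]). In our setting, however, the operator is nonsymmetric, the sample grows at each step, and the iteration is never stopped.

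### 2.2 Implementation

Let $X_t:\mathcal H\to\Re^{t+1}$ be given by $(X_tr)(m)=\phi(x_m)'r$, $0\le m\le t$, and put

$$y_t(m)=\sum_{k=m}^t(\alpha\lambda)^{k-m}g(x_k,x_{k+1}),\qquad(D_tr)(m)=\sum_{k=m}^t(\alpha\lambda)^{k-m}\big(\alpha\phi(x_{k+1})-\phi(x_k)\big)'r.$$

Since $S_t=X_t'X_t$ and $A_tr+b_t=X_t'(y_t+D_tr)$, we have

$$r_{t+1}=r_t+\gamma_tX_t'(\delta_tI+X_tX_t')^{-1}(y_t+D_tr_t).\tag{2.3}$$

If $r_0=0$, each iterate is a combination of the observed feature vectors. Each step is then a finite computation involving only the kernel values $\phi(x_m)'\phi(x_k)$.

### 2.3 Convergence Properties

Write $\beta=\alpha(1-\lambda)/(1-\alpha\lambda)$, so that $0\le\beta<1$.

**Assumption 2.1:**

(a) There are an invariant distribution $\pi$, a scalar $\rho\in(0,1)$, and a measurable function $W\ge1$ such that for all $x$ and $m$,

$$\|P^m(x,\cdot)-\pi\|_{TV}\le W(x)\rho^m,\qquad\sup_{k\ge0}(P^kW)(x)<\infty.$$

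(b) $\sup_x\|\phi(x)\|<\infty$.

Part (a) holds for aperiodic irreducible chains satisfying the usual geometric drift condition (Meyn and Tweedie [MeT09], Chapter 15), and in particular for finite ergodic chains.

**Assumption 2.2:**

(a) $\gamma_t>0$, $\ \sum_t\gamma_t=\infty$, and $\limsup_t\gamma_t<2/(1+\beta)$.

(b) $\delta_t$ is positive and nondecreasing, and $\delta_t/(t+1)$ is nonincreasing.

The bound $2/(1+\beta)$ is the one in [BBN04]. Assumption 2.2 implies that $\tau_t\uparrow\infty$ and $\tau_t=O(t^2)$.

We next identify the limit, following [TsV97]. Denote the inner product and norm of $L^2(\pi)$ by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\pi$. Define $\Phi:\mathcal H\to L^2(\pi)$ by $(\Phi r)(x)=\phi(x)'r$. Let $\mathcal S$ be the closure of its range, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Set

$$M=(I-\alpha P)(I-\alpha\lambda P)^{-1},\qquad\Sigma=\Phi^*\Phi,\qquad A=-\Phi^*M\Phi,\qquad b=\Phi^*MJ.$$

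Since $P$ is nonexpansive on $L^2(\pi)$ and $I-M=\alpha(1-\lambda)P(I-\alpha\lambda P)^{-1}$, we have $\|I-M\|\le\beta$. Hence $f\mapsto\Pi\big(J+(I-M)(f-J)\big)$ has a unique fixed point $J^*\in\mathcal S$, and

$$Ar+b=-\Phi^*M(\Phi r-J^*),\qquad\|J^*-J\|_\pi\le\frac{\|\Pi J-J\|_\pi}{\sqrt{1-\beta^2}}.\tag{2.4}$$

In particular, $J^*=J$ if the architecture is dense. Because $J^*$ need not have the form $\Phi r$, we study the functions $\Phi r_t$ rather than the weights.

For $\tau>0$, define

$$\|r\|_\tau^2=\|\Phi r\|_\pi^2+\frac{\|r\|^2}{\tau},\qquad L(\tau)=\sup_x\phi(x)'(\Sigma+\tau^{-1}I)^{-1}\phi(x)=\sup_{x,\;r\ne0}\frac{(\phi(x)'r)^2}{\|r\|_\tau^2}.$$

The function $L$ is a standard measure of effective dimension in kernel regression (see Fischer and Steinwart [FiS20]). It has the following properties:

- It is always $O(\tau)$.
- It is bounded if $\mathcal H=\Re^K$ and $\Sigma$ is nonsingular.
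- It is $O(\tau^\theta)$ with $\theta=d/(2m)$ if the architecture is the Sobolev space $H^m([0,1]^d)$, $m>d/2$, and $\pi$ has a density bounded away from zero. This follows from the interpolation inequality $\|f\|_\infty\le C\|f\|_{L^2}^{1-\theta}\|f\|_{H^m}^\theta$.

Our main result is the following.

**Proposition 2.1:** Suppose that Assumption 2.1 holds and $\lambda\in[0,1]$. There is an event of probability 1 on which

$$\lim_{t\to\infty}\|\Phi r_t-J^*\|_\pi=0$$

simultaneously for all $r_0\in\mathcal H$ and all sequences $\{\gamma_t\}$, $\{\delta_t\}$ that satisfy Assumption 2.2 and

$$L(\tau_t)=O\big(t/\log^5t\big).\tag{2.5}$$

Since the event is common to all parameter sequences, these may depend on the trajectory. Under the assumptions of [NeB03], $\Sigma$ is nonsingular, so (2.5) is automatic and the conclusion is equivalent to convergence of the weights.

When $J^*$ has some smoothness, we also obtain a rate.

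**Proposition 2.2:** Suppose that Assumption 2.1 holds and that, for some $\theta,\sigma\in(0,1]$,

$$L(\tau)=O(\tau^\theta),\qquad\inf_r\big\{\|\Phi r-J^*\|_\pi^2+\|r\|^2/\tau\big\}=O(\tau^{-\sigma}),\qquad\tau\to\infty.$$

Let $\gamma_t=\gamma(t+1)^{-a}$ and $\delta_t=\delta(t+1)^\nu$, where $0<\gamma<2/(1+\beta)$, $\delta>0$, $a\in[0,1)$, and $\nu\in[0,1]$. Put $p=2-a-\nu$. If $p\theta<1$, then with probability 1,

$$\|\Phi r_t-J^*\|_\pi^2=O\big(t^{-p\sigma}+t^{p\theta-1}\log^4t\big).$$

If $\sigma+\theta\ge1/2$, we may take $p=1/(\sigma+\theta)$. Up to logarithms, this gives $t^{-\sigma/(\sigma+\theta)}$, the rate of kernel ridge regression with independent data [FiS20]. For $\theta=1$, the exponent is the one obtained for Markovian TD(0) in [BKB22, Theorem 2] with averaging and a projection radius supplied by an oracle. Without the oracle, the exponent there is $\sigma/(\sigma+3)$.

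## 3. NECESSITY OF THE GROWTH CONDITION

The next result shows that the right side of (2.5) cannot be raised to $O(t)$, even when the method starts at the exact solution.

**Proposition 3.1:** Fix $\alpha\in(0,1)$, $\lambda\in[0,1]$, and deterministic sequences satisfying Assumption 2.2. Let $\ell:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\ell(\tau)/\tau$ nonincreasing and tending to 0 as $\tau\to\infty$. Suppose that

$$\limsup_{t\to\infty}\ell(\tau_t)/t>0.$$

Then there is a problem satisfying Assumption 2.1, with independent states, $J=J^*=0$, and $L(\tau)=O(\ell(\tau))$, such that for each $r_0$, with probability 1,

$$\limsup_{t\to\infty}\|\Phi r_t-J^*\|_\pi>0.$$

For $\theta\in(0,1]$, let $\mathcal C_\theta$ be the class of problems that satisfy Assumption 2.1 and $L(\tau)=O(\tau^\theta)$. The class $\mathcal C_1$ places no restriction on the features other than boundedness. We say that the method *converges on* $\mathcal C_\theta$ if $\|\Phi r_t-J^*\|_\pi\to0$ with probability 1 for each problem in the class.

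**Proposition 3.2:** Fix $\alpha$ and $\lambda$, and let $\delta_t=\delta(t+1)^\nu$ with $\delta>0$ and $\nu\in[0,1]$.

(a) Let $\theta<1$ and $\gamma_t=\gamma(t+1)^{-a}$, where $a\in[0,1]$ and $0<\gamma<2/(1+\beta)$. The method converges on $\mathcal C_\theta$ if and only if $\theta(2-a-\nu)<1$.

(b) If $\theta(3/2-\nu)<1$, the method converges on $\mathcal C_\theta$ for every positive stepsize sequence satisfying (1.1). If $\theta(3/2-\nu)>1$, it fails to do so for some such sequence.

**Proof:** (a) The order of $\tau_t$ is $t^{2-a-\nu}$, except that it is $\log t$ when $a=\nu=1$. Apply Proposition 2.1, and Proposition 3.1 with $\ell(\tau)=\tau^\theta$.

(b) By the Cauchy–Schwarz inequality, (1.1) implies $\tau_t=O(t^{3/2-\nu})$, which gives the first claim. For the second, choose $\theta'<\theta$ and $a\in(1/2,1]$ with $\theta'(2-a-\nu)\ge1$, and apply part (a) to $\mathcal C_{\theta'}\subset\mathcal C_\theta$. **Q.E.D.**

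For constant $\delta$, the thresholds are thus $\theta=1/2$ for the unit stepsize and $\theta=2/3$ for the class (1.1). In the Sobolev example, $m>d$ and $m>3d/4$ suffice, respectively. For arbitrary bounded features and the class (1.1), the threshold is $\nu=1/2$. A factor $\log^5t$ separates Propositions 2.1 and 3.1, and we do not decide the case of equality in part (b).

The failure in Proposition 3.2(a) is caused by the iteration, since the data suffice to estimate $J^*$. To show this, we record a by-product of our estimates, similar in spirit to the bounds of [DuW22].

**Proposition 3.3:** For a problem in $\mathcal C_\theta$ with $\theta<1$, and any $\delta>0$, the following holds with probability 1. The LSTD(λ) estimate $\tilde r_t=(\delta I-A_t)^{-1}b_t$ exists for all large $t$, and $\|\Phi\tilde r_t-J^*\|_\pi\to0$.

Hence the asymptotic equivalence of LSTD(λ) and unit-stepsize λ-LSPE [YuB09] does not extend to $\mathcal C_\theta$ when $1/2\le\theta<1$.

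## 4. CONVERGENCE PROOF FOR THE λ-LSPE METHOD

The argument has a deterministic part and a probabilistic part. We first show that the iteration converges whenever the simulation errors are small relative to $\|\cdot\|_{\tau_t}$ (Proposition 4.1). We then bound these errors (Lemma 4.4), using the following inequality of Tropp [Tro15, Theorem 7.3.1]; see also Minsker [Min17].

**Theorem 4.1:** (*Bernstein Inequality*) Let $Y_1,\ldots,Y_n$ be independent zero-mean random Hilbert–Schmidt operators on a separable Hilbert space, with $\|Y_i\|\le R$. Let $V\ne0$ be a trace-class operator with $\sum_iE[Y_iY_i']\preceq V$ and $\sum_iE[Y_i'Y_i]\preceq V$. Then for $y\ge\|V\|^{1/2}+R/3$,

$$\Pr\Big(\Big\|\sum_iY_i\Big\|>y\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\left(-\frac{y^2/2}{\|V\|+Ry/3}\right).$$

The cited theorem is stated for matrices. The form above follows by restricting to the first $N$ coordinates and letting $N\to\infty$.

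Write $\hat S_t$, $\hat A_t$, $\hat b_t$ for $S_t$, $A_t$, $b_t$ divided by $t+1$. We say that the data are *$(\zeta,\tau)$-accurate at time $t$* if for all $u,v\in\mathcal H$,

$$|v'(\hat S_t-\Sigma)u|+|v'(\hat A_t-A)u|\le\zeta\|v\|_\tau\|u\|_\tau,\qquad|v'(\hat b_t-b)|\le\zeta\|v\|_\tau.$$

**Proposition 4.1:** Let Assumption 2.2 hold. Consider a trajectory whose data are $(\zeta_t,\tau_t)$-accurate at all large times $t$, where $\zeta_t=O(\log^{-3/2}t)$. Then $\|r_t\|_{\tau_t}$ is bounded and $\|\Phi r_t-J^*\|_\pi\to0$.

The proof requires some notation and three lemmas. Choose $\bar\gamma\in[1,2/(1+\beta))$ and $t_0\ge3$ such that $\gamma_k\le\bar\gamma$ for $k\ge t_0$. In these lemmas all starting times $s$ are at least $t_0$.

We have $\bar\gamma<2$, $\|M\|\le2$, and $\|I-\bar\gamma M\|\le\bar\gamma-1+\bar\gamma\beta<1$. Expanding $\|f-\bar\gamma Mf\|_\pi^2$, we find $c\in(0,1]$ such that

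$$2\langle f,Mf\rangle-\gamma\|Mf\|_\pi^2\ge c\|f\|_\pi^2,\qquad\forall\ f,\quad\forall\ \gamma\in[0,\bar\gamma].\tag{4.1}$$

The same inequality holds for $M^*$. Define

$$Q_k=\Sigma+\varepsilon_kI,\qquad|v|_k^2=v'Q_kv,\qquad\Pi_k=\Phi Q_k^{-1}\Phi^*.$$

Because $\tau_k\ge1/\varepsilon_k$ and $\varepsilon_k$ is nonincreasing,

$$\|\Phi v\|_\pi\le\|v\|_{\tau_k}\le|v|_k,\qquad|v|_{k+1}\le|v|_k,$$

$$0\preceq\Pi_k\preceq\Pi_{k+1}\preceq I,\qquad\varepsilon_{k+1}\Pi_{k+1}\preceq\varepsilon_k\Pi_k.\tag{4.2}$$

The size of an error vector $\xi_k\in\mathcal H$ will be measured by

$$\kappa_k=\sup_{v\ne0}|v'\xi_k|/\|v\|_{\tau_k}.$$

The letter $C$ denotes constants that do not depend on time indices. In Lemmas 4.1 and 4.2 they depend only on $c$.

Our first lemma is a discrete analog of the standard energy estimate for parabolic equations.

**Lemma 4.1:** Let $\bar f\in L^2(\pi)$, and suppose that for $k\ge s$,

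$$f_k=\bar f+\Phi e_k,\qquad Q_ku_k=-\Phi^*Mf_k+\xi_k,\qquad e_{k+1}=e_k+\gamma_ku_k.$$

Put $\eta_k=\|\bar f\|_\pi^2+\kappa_k^2+\kappa_k\|e_k\|/\sqrt{\tau_k}$. Then:

(a) $|u_k|_k\le\|Mf_k\|_\pi+\kappa_k$.

(b) $|e_{k+1}|_k^2\le|e_k|_k^2-\frac c2\gamma_k\|f_k\|_\pi^2+C\gamma_k\eta_k$.

(c) For $t\ge s$,

$$\frac{|e_t|_t^2}{\varepsilon_t}+\frac c2\sum_{k=s}^{t-1}h_k\|f_k\|_\pi^2\le\frac{|e_s|_s^2}{\varepsilon_s}+\sum_{k=s+1}^t\Big(\frac1{\varepsilon_k}-\frac1{\varepsilon_{k-1}}\Big)\|\Phi e_k\|_\pi^2+C\sum_{k=s}^{t-1}h_k\eta_k.$$

**Proof:** (a) We have $|u_k|_k^2=-\langle\Phi u_k,Mf_k\rangle+u_k'\xi_k\le|u_k|_k(\|Mf_k\|_\pi+\kappa_k)$.

(b) Omitting the index $k$ and using part (a) and (4.1), we obtain

$$\begin{aligned}|e+\gamma u|^2-|e|^2&=-2\gamma\langle f-\bar f,Mf\rangle+2\gamma e'\xi+\gamma^2|u|^2\\&\le-c\gamma\|f\|_\pi^2+\gamma\big(4\|\bar f\|_\pi\|f\|_\pi+2\kappa\|e\|_\tau+8\kappa\|f\|_\pi+2\kappa^2\big).\end{aligned}$$

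Now substitute $\|e\|_\tau\le\|f\|_\pi+\|\bar f\|_\pi+\|e\|/\sqrt\tau$ and apply Young's inequality.

(c) Divide (b) by $\varepsilon_k$ and sum, using $|e|_k^2/\varepsilon_k=\|e\|^2+\|\Phi e\|_\pi^2/\varepsilon_k$. **Q.E.D.**

In the absence of simulation errors, $\Phi r_k-J^*$ is propagated by

$$G_{t,s}=(I-\gamma_{t-1}\Pi_{t-1}M)\cdots(I-\gamma_s\Pi_sM),\qquad G_{s,s}=I.$$

The factors need not be nonexpansive. The next lemma, which replaces the contraction argument of the finite case, shows that their products are nevertheless uniformly bounded.

**Lemma 4.2:**

(a) There is $C_0\ge1$, depending only on $c$, such that $\|G_{t,s}\|\le C_0$ for all $t\ge s$.

(b) For each $s$ and each $f\in\mathcal S$, we have $G_{t,s}f\to0$ as $t\to\infty$.

**Proof:** (a) We bound the distance traveled by the iterate and its velocity, and then compare the two bounds shortly before the time of largest excursion.

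Let $\|\bar f\|_\pi=1$, and consider the recursion of Lemma 4.1 with $e_s=0$ and $\xi_k=0$. Then $f_k=G_{k,s}\bar f$ and $\eta_k=1$. Fix $n\ge s$, and let

$$F=\max_{s\le k\le n}\|\Phi e_k\|_\pi^2$$

be attained at $k=t$. It suffices to show that $F\le C$, so we may assume $F\ge4$. Then $\|f_t\|_\pi^2\ge F/4$, and $\|f_k\|_\pi^2\le4F$ for $s\le k\le n$.

Put $Z_k=\varepsilon_k\sum_{j=s}^{k-1}h_j$. We claim that for $s\le k\le n$,

$$|e_k|_k^2\le F+CZ_k,\tag{4.3}$$

$$(1+Z_k)|u_k|_k^2\le CF,\tag{4.4}$$

$$\|f_k\|_\pi^2\le C\big(1+|e_k|_k|u_k|_k\big).\tag{4.5}$$

Inequality (4.3) follows from Lemma 4.1(c). It will be important that the coefficient of $F$ in it equals 1.

To prove (4.4), let $N_k=|u_k|_k^2=\langle Mf_k,\Pi_kMf_k\rangle$. Since $\Phi u_k=-\Pi_kMf_k$ and $f_{k+1}=f_k+\gamma_k\Phi u_k$, we have

$$\langle Mf_{k+1},\Pi_kMf_{k+1}\rangle\le N_k-2\gamma_k\langle\Phi u_k,M\Phi u_k\rangle+\gamma_k^2\|M\Phi u_k\|_\pi^2\le N_k-c\gamma_k\|\Phi u_k\|_\pi^2.$$

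Also, $N_k=-\langle\Phi u_k,Mf_k\rangle\le4\sqrt F\,\|\Phi u_k\|_\pi$. The last relation in (4.2) therefore gives

$$\varepsilon_{k+1}N_{k+1}\le\varepsilon_kN_k-\frac{ch_k}{16F}(\varepsilon_kN_k)^2.$$

As long as $\varepsilon_kN_k$ stays positive, its reciprocal increases by at least $ch_k/(16F)$ at step $k$. If it reaches zero, it remains zero. In either case $N_kZ_k\le16F/c$. Since also $N_k\le\|Mf_k\|_\pi^2\le16F$, we obtain (4.4).

Inequality (4.5) follows from

$$\frac c2\|f_k\|_\pi^2\le\langle f_k,Mf_k\rangle=\langle\bar f,Mf_k\rangle-e_k'Q_ku_k\le2\|f_k\|_\pi+|e_k|_k|u_k|_k.$$

We now combine these estimates. Note that $\|f_{k+1}\|_\pi\le(1+2\gamma_k)\|f_k\|_\pi$. If $\sum_{k=s}^{t-1}\gamma_k<1$, this gives $F\le4\exp(4)$.

Otherwise, choose $m\in[s,t)$ with $1\le\sum_{k=m}^{t-1}\gamma_k\le3$. Then $\|f_k\|_\pi^2\ge c_1F$ for $m\le k\le t$, where $c_1=\exp(-12)/4$. Summing Lemma 4.1(b) over $m\le k<t$ and using (4.3), we get

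$$F\le|e_t|_t^2\le|e_m|_m^2-\frac{cc_1}2F+C\le F+CZ_m-\frac{cc_1}2F+C.$$

Thus $F\le C(1+Z_m)$, and (4.3) yields $|e_m|_m^2\le C(1+Z_m)$. By (4.4), $|e_m|_m|u_m|_m\le C\sqrt F$. Finally, (4.5) gives

$$c_1F\le\|f_m\|_\pi^2\le C(1+\sqrt F),$$

so that $F\le C$.

(b) If $f=\Phi e_s$ for some $e_s\in\mathcal H$, then Lemma 4.1(b) with $\bar f=0$ and $\xi_k=0$ shows that $\sum_k\gamma_k\|G_{k,s}f\|_\pi^2<\infty$. Hence $\liminf_k\|G_{k,s}f\|_\pi=0$. Since $G_{t,s}=G_{t,k}G_{k,s}$, part (a) implies $G_{t,s}f\to0$. Such functions $f$ are dense in $\mathcal S$, so part (a) extends the conclusion to all of $\mathcal S$. **Q.E.D.**

We next show that errors accumulate at most logarithmically, however irregular the stepsizes are.

**Lemma 4.3:** For $s\le n<t$ and any vectors $\xi_s,\ldots,\xi_n$,

$$\Big\|\sum_{k=s}^n\gamma_kG_{t,k+1}\Phi Q_k^{-1}\xi_k\Big\|_\pi\le C(\log n)\max_{s\le k\le n}\kappa_k.$$

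**Proof:** Let $\|y\|_\pi=1$, and define $y_k=G_{t,k}^*y$ and $v_k=Q_k^{-1}\Phi^*y_{k+1}$. The inner product of $y$ with the sum in the statement is $\sum_k\gamma_kv_k'\xi_k$. It is therefore enough to prove

$$\sum_{k=s}^n\gamma_k\Big(\|\Phi v_k\|_\pi+\frac{\|v_k\|}{\sqrt{\tau_k}}\Big)\le C\log n.\tag{4.6}$$

Let $\omega_k=|v_k|_k^2=\langle y_{k+1},\Pi_ky_{k+1}\rangle$, and set $\omega_{s-1}=0$. Since $\Phi v_k=\Pi_ky_{k+1}$, Lemma 4.2(a) gives

$$\omega_k\le C_0\|\Phi v_k\|_\pi\le C_0^2.\tag{4.7}$$

Furthermore, $y_k=y_{k+1}-\gamma_kM^*\Phi v_k$. By (4.2), and by (4.1) applied to $M^*$,

$$\omega_{k-1}\le\langle y_k,\Pi_ky_k\rangle\le\omega_k-c\gamma_k\|\Phi v_k\|_\pi^2.\tag{4.8}$$

In particular, $\omega_k$ is nondecreasing, so the indices with $\omega_k\le1/n$ form an initial segment of $[s,n]$. Over this segment, $\sum\gamma_k\|\Phi v_k\|_\pi^2\le1/(cn)$ and $\sum\gamma_k\le2n$. Hence $\sum\gamma_k\|\Phi v_k\|_\pi\le\sqrt{2/c}$ there.

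For the remaining indices, (4.7) and (4.8) give

$$\gamma_k\|\Phi v_k\|_\pi\le\frac{C_0}c\cdot\frac{\omega_k-\omega_{k-1}}{\omega_k}.$$

The last fraction is at most 1 at the first such index, and at most $\log(\omega_k/\omega_{k-1})$ at later ones. These fractions thus sum to at most $1+\log(C_0^2n)$, and it follows that $\sum_{k=s}^n\gamma_k\|\Phi v_k\|_\pi\le C\log n$.

For the second term in (4.6), we use $\varepsilon_k\|v_k\|^2\le\omega_k$ and (4.7) to obtain

$$\frac{\gamma_k\|v_k\|}{\sqrt{\tau_k}}\le\sqrt{\gamma_k\omega_k\cdot\frac{h_k}{\tau_k}}\le\frac{C_0}2\gamma_k\|\Phi v_k\|_\pi+\frac{h_k}{2\tau_k}.$$

Since $h_k\le2\tau_k$ and $\tau_{k+1}\ge\tau_k+h_k$, we have $h_k/\tau_k\le2\log(\tau_{k+1}/\tau_k)$. Summing and using $\tau_{n+1}=O(n^2)$ proves (4.6). **Q.E.D.**

**Proof of Proposition 4.1:** Let $f_k=\Phi r_k-J^*$ and $u_k=(\hat S_k+\varepsilon_kI)^{-1}(\hat A_kr_k+\hat b_k)$. By (2.4), the method has the form in Lemma 4.1, with $e_k=r_k$, $\bar f=-J^*$, and

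$$\xi_k=(\hat A_k-A)r_k+(\hat b_k-b)-(\hat S_k-\Sigma)u_k.$$

Accuracy and Lemma 4.1(a) imply $\kappa_k\le\zeta_k\big(\|r_k\|_{\tau_k}+1+2\|f_k\|_\pi+\kappa_k\big)$. Since $\zeta_k\to0$, for all large $k$ we have

$$\kappa_k\le C\zeta_k\big(1+\|r_k\|_{\tau_k}\big).\tag{4.9}$$

Moreover,

$$f_t=G_{t,s}f_s+\sum_{k=s}^{t-1}\gamma_kG_{t,k+1}\Phi Q_k^{-1}\xi_k.\tag{4.10}$$

Take $s$ large, and put $E_t=1+\max_{s\le k\le t}\|r_k\|_{\tau_k}$. Split the sum in (4.10) into the ranges $s^{2^j}\le k<s^{2^{j+1}}$, $j\ge0$. By Lemma 4.3 and (4.9), the norm of the $j$th part is at most

$$C(2^{j+1}\log s)(2^j\log s)^{-3/2}E_t.$$

Summing over $j$, we obtain

$$\|f_t-G_{t,s}f_s\|_\pi\le\frac{CE_t}{\sqrt{\log s}},\tag{4.11}$$

with $C$ independent of $s$ and $t$. Together with Lemma 4.2(a), this gives

$$\max_{s\le k\le t}\|\Phi r_k\|_\pi^2\le C\big(1+|r_s|_s^2\big)+\frac{CE_t^2}{\log s}.$$

By (4.9), $\eta_k\le\|J^*\|_\pi^2+CE_t^2/\log s$ for $s\le k\le t$. Dividing Lemma 4.1(c) by $\tau_t$ and using (2.2), we find

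$$\frac{\|r_t\|^2}{\tau_t}\le|r_s|_s^2+\max_{s\le k\le t}\|\Phi r_k\|_\pi^2+C+\frac{CE_t^2}{\log s}.$$

As $E_t$ is nondecreasing, the last two relations imply

$$E_t^2\le C\big(1+|r_s|_s^2\big)+\frac{CE_t^2}{\log s}.$$

Choosing $s$ with $C/\log s\le1/2$, we conclude that $\bar E=1+\sup_k\|r_k\|_{\tau_k}$ is finite.

Finally, $f_s\in\mathcal S$. By (4.11) and Lemma 4.2(b), $\limsup_t\|f_t\|_\pi\le C\bar E/\sqrt{\log s}$ for every large $s$. Letting $s\to\infty$ completes the proof. **Q.E.D.**

We turn to the simulation errors. The proof below uses the classical device of separating a mixing sequence into nearly independent blocks (see Yu [Yu94]).

**Lemma 4.4:** Let Assumption 2.1 hold. With probability 1, there are finite $C$ and $t_1$ with the following property. Whenever $t\ge t_1$, $\tau\in[1,t^3]$, and

$$\zeta:=\sqrt{\frac{(1+L(\tau))\log^2t}{t}}\le1,$$

the data are $(C\zeta,\tau)$-accurate at time $t$.

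**Proof:** We condition on $x_0$ and, by scaling, assume $|g|\le1$. It suffices to consider $\tau=2^i$. Indeed, rounding $\tau$ down to a power of 2 does not increase $L(\tau)$, and it increases $\|\cdot\|_\tau$ by a factor of at most $\sqrt2$.

Fix such a $\tau$ and a large $t$, and let $q=\lceil4\log t/\log(1/\max\{\rho,\alpha\})\rceil$. Then $\rho^q$ and $\alpha^q$ are at most $t^{-4}$. Define

$$\Lambda=1+L(\tau),\quad U=(\Sigma+\tau^{-1}I)^{-1/2},\quad\psi_m=U\phi(x_m),\quad g_m=g(x_m,x_{m+1}).$$

Let $\chi_m=(\psi_m,g_m)\in\mathcal H\times\Re$, and let $\Gamma_j=E_\pi[\chi_0\chi_j']$, where $E_\pi$ refers to the stationary chain. Then

$$\|\chi_m\|^2\le\Lambda,\qquad\|\Gamma_0\|\le2,\qquad\operatorname{tr}\Gamma_0\le\Lambda,\qquad\Lambda\log^2t\le t\zeta.$$

We claim that, outside an event of probability $O(t^{-2})$ uniformly in $\tau$,

$$\Big\|\sum_{m=0}^t(\chi_m\chi_{m+j}'-\Gamma_j)\Big\|\le Ct\zeta,\qquad0\le j\le q.\tag{4.12}$$

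Each summand has norm at most $2\Lambda$, so the terms with $m<q$ contribute $O(t\zeta)$. Divide the other indices into residue classes modulo $2q+1$. Each class has at most $n=\lceil t/q\rceil$ elements.

The $m$th summand depends on the segment $(x_m,\ldots,x_{m+q+1})$, and the preceding segment in its class ends at time $m-q$. Given the trajectory up to time $m-q$, the law of the $m$th segment is within $W(x_{m-q})\rho^q$ of the stationary law in total variation. Replace the segments of a class by independent stationary ones, one at a time, starting with the last. Their joint law changes by at most $t\rho^q\sup_k(P^kW)(x_0)=O(t^{-3})$.

After the replacement, each summand $Y$ has mean zero, and both $E[YY']$ and $E[Y'Y]$ are dominated by $\Lambda\Gamma_0$. Apply Theorem 4.1 with $R=2\Lambda$ and $V=n\Lambda(\Gamma_0+ww')$, where $w$ is any unit vector. We have

$$n\Lambda\le\|V\|\le3n\Lambda,\qquad\operatorname{tr}V/\|V\|\le\Lambda+1\le2t.$$

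Since $n=O(t/\log t)$ and $\sqrt{t/\Lambda}\ge\log t$, the sum over a class has norm at most $C\sqrt{\Lambda t}$ with probability at least $1-t^{-3}$, provided $C$ is large enough. Adding the $2q+1$ classes, and taking a union bound over the classes and over $j$, proves (4.12).

There are $O(\log t)$ relevant values of $\tau$. By the Borel–Cantelli lemma, with probability 1, (4.12) holds for all of them at all large $t$.

To conclude, note that $US_tU=\sum_{m=0}^t\psi_m\psi_m'$, and

$$UA_tU=\sum_{j=0}^t(\alpha\lambda)^j\sum_{m=0}^{t-j}\psi_m(\alpha\psi_{m+j+1}-\psi_{m+j})',\qquad Ub_t=\sum_{j=0}^t(\alpha\lambda)^j\sum_{m=0}^{t-j}\psi_mg_{m+j}.$$

The corresponding stationary quantities are $U\Sigma U=E_\pi[\psi_0\psi_0']$, and

$$UAU=\sum_{j=0}^\infty(\alpha\lambda)^jE_\pi\big[\psi_0(\alpha\psi_{j+1}-\psi_j)'\big],\qquad Ub=\sum_{j=0}^\infty(\alpha\lambda)^jE_\pi[\psi_0g_j].$$

In $U(A_t-(t+1)A)U$ and $U(b_t-(t+1)b)$, the terms with $j\ge q$ contribute $O(t\Lambda\alpha^q)=O(\Lambda)$. For $j<q$, extending the inner sums to $m=t$ changes the total by $O(\Lambda\sum_jj\alpha^j)=O(\Lambda)$. What remains is a combination, with summable coefficients, of blocks of the operators in (4.12).

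Hence $U(\hat S_t-\Sigma)U$, $U(\hat A_t-A)U$, and $U(\hat b_t-b)$ all have norm at most $C\zeta$. Since $\|v\|_\tau=\|U^{-1}v\|$, this is the required accuracy. **Q.E.D.**

**Proof of Proposition 2.1:** The event in Lemma 4.4 does not involve $r_0$, $\{\gamma_t\}$, or $\{\delta_t\}$. Under Assumption 2.2, $\tau_t\in[1,t^3]$ for large $t$. By (2.5), on that event the data are $(\zeta_t,\tau_t)$-accurate for large $t$, with $\zeta_t=O(\log^{-3/2}t)$. Proposition 4.1 now applies. **Q.E.D.**

**Proof of Proposition 2.2:** We first find a time in $[t/2,t)$ at which the error is small, and then propagate the bound to time $t$. We keep the notation of the proof of Proposition 4.1.

Here $h_k$ has order $k^{p-1}$ and $\tau_k$ has order $k^p$. By Lemma 4.4, Proposition 4.1, and (4.9), with probability 1,

$$\kappa_k=O\big(k^{(p\theta-1)/2}\log k\big).$$

Let $\Delta_t=t^{-p\sigma}+t^{p\theta-1}\log^4t$, and note that $t^p\Delta_t\ge1$. Summing powers of $k$, we obtain

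$$\sum_{k=t_0}^{t-1}h_k\kappa_k^2+\Big(\sum_{k=t_0}^{t-1}\frac{h_k\kappa_k}{\sqrt{\tau_k}}\Big)^2=O\big(1+t^{p+p\theta-1}\log^4t\big)=O(t^p\Delta_t).\tag{4.13}$$

Since $a<1$, we have $1/\varepsilon_k-1/\varepsilon_{k-1}=O(k^{-\nu})=o(h_k)$. Fix $s\ge t_0$ such that this difference is at most $ch_k/8$ for $k\ge s$. Given $t>2s$, choose $\bar r$ with

$$\|\Phi\bar r-J^*\|_\pi^2+t^{-p}\|\bar r\|^2\le C\Delta_t.$$

Apply Lemma 4.1(c) with $e_k=r_k-\bar r$, $\bar f=\Phi\bar r-J^*$, and final time $n\in[s,t]$. In the first sum on its right side, the term $k=n$ is absorbed by $\|\Phi e_n\|_\pi^2/\varepsilon_n$ on the left. In the other terms, use $\|\Phi e_k\|_\pi^2\le2\|f_k\|_\pi^2+2\|\bar f\|_\pi^2$. With (4.13), this yields

$$\|e_n\|^2+\frac c4\sum_{k=s}^{n-1}h_k\|f_k\|_\pi^2\le Ct^p\Delta_t+C\sqrt{t^p\Delta_t}\,\max_{s\le k\le t}\|e_k\|.$$

Maximizing over $n$ shows that $\max_k\|e_k\|^2=O(t^p\Delta_t)$, and consequently $\sum_{k=s}^{t-1}h_k\|f_k\|_\pi^2=O(t^p\Delta_t)$. The sum of $h_k$ over $[t/2,t)$ has order $t^p$, so $\|f_m\|_\pi^2=O(\Delta_t)$ for some $m\in[t/2,t)$.

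Starting (4.10) at $m$ and using Lemmas 4.2(a) and 4.3, we get

$$\|f_t\|_\pi\le C_0\|f_m\|_\pi+C(\log t)\max_{m\le k<t}\kappa_k=O\big(\sqrt{\Delta_t}\big).$$

**Q.E.D.**

**Proof of Proposition 3.3:** Let $\tau=(t+1)/\delta$. By Lemma 4.4, with probability 1, the data are eventually $(\zeta_t,\tau)$-accurate with $\zeta_t\to0$. Thus

$$v'(\tau^{-1}I-\hat A_t)v\ge(1-\beta-\zeta_t)\|v\|_\tau^2,\qquad\forall\ v,$$

so the operator is invertible for large $t$. For any fixed $\bar r$,

$$(\tau^{-1}I-\hat A_t)(\tilde r_t-\bar r)=\hat A_t\bar r+\hat b_t-\bar r/\tau.$$

Taking the inner product with $\tilde r_t-\bar r$ and using (2.4), we obtain

$$(1-\beta-\zeta_t)\|\tilde r_t-\bar r\|_\tau\le2\|\Phi\bar r-J^*\|_\pi+\zeta_t\big(1+\|\bar r\|_\tau\big)+\|\bar r\|/\sqrt\tau.$$

Let $t\to\infty$, and then let $\Phi\bar r$ approach $J^*$. **Q.E.D.**

## 5. NONCONVERGENCE PROOF

This section establishes Proposition 3.1. We construct groups of features that are independent of the costs, and we scale the $j$th group so that the method fits noise with it during a time interval $[n_j,2n_j]$. We use the following special case of Vershynin [Ver18, Theorem 4.4.5].

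**Theorem 5.1:** (*Norm of a Random Sign Matrix*) There is an absolute constant $C$ such that a matrix of independent uniform signs, with at most $N$ rows and at most $N$ columns, has norm at most $C\sqrt N$ with probability at least $1-2\exp(-N)$.

**Proof of Proposition 3.1:** *Choice of the intervals.* Let $T(n)=\sum_{k=n}^{2n-1}h_k$. The function $\ell$ is subadditive, because $\ell(\tau)/\tau$ is nonincreasing. Therefore

$$\ell(\tau_t)\le\ell\big((t+1)/\delta_0\big)+\ell(h_0)+\sum_{i\ge0:\,2^i\le t}\ell\big(T(2^i)\big).$$

If $\ell(T(n))=o(n)$, the right side would be $o(t)$, contrary to the hypothesis. So there is $c_0>0$ such that $\ell(T(n))\ge c_0n$ for infinitely many $n$. Along these integers, $T(n)\to\infty$ and

$$\frac n{T(n)}\le\frac{\ell(T(n))}{c_0T(n)}\to0.$$

For any problem with $\|\phi\|\le1$ and $|g|\le1$, the norms of $A_t$ and $b_t$ are at most $2(t+1)/(1-\alpha)$. By (2.1), there are nondecreasing numbers $R_t\ge1$, independent of the problem and the trajectory, such that $\|r_t\|\le R_t(1+\|r_0\|)$.

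From the integers above, select $n_1,n_2,\ldots$ successively so that, with $T_j=T(n_j)$ and $w_j=n_j/T_j$,

$$w_1\le\frac12,\qquad n_{j+1}\ge2n_j,\qquad w_{j+1}\le\min\Big\{\frac{w_j}2,\ \frac1{n_jR_{2n_j}^2}\Big\}.\tag{5.1}$$

*The problem.* A state $x$ consists of a sign $x(0)$ and signs $x(j,i)$ for $j\ge1$, $1\le i\le n_j$. Under $\pi$ these signs are independent and uniform, and $x_0,x_1,\ldots$ are independent with law $\pi$. Set

$$g(x,y)=y(0),\qquad\phi_{j,i}(x)=\frac{x(j,i)}{\sqrt{T_j}}.$$

Then $\|\phi(x)\|^2=\sum_jw_j\le1$, Assumption 2.1 holds, and $J=J^*=0$. The operator $\Sigma$ is diagonal, so

$$L(\tau)=\sum_j\frac{n_j\tau}{\tau+T_j}\le\sum_{j:\,T_j\le\tau}n_j+\sum_{j:\,T_j>\tau}\tau w_j.$$

Every term on the right is at most $\ell(\tau)/c_0$, by the inequality $n_j\le\ell(T_j)/c_0$ and the two monotonicity properties of $\ell$. By (5.1), each sum is at most twice its largest term. Hence $L(\tau)\le4\ell(\tau)/c_0$.

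*The change over one interval.* From now on, $C$ depends only on $\alpha$. Let $\Theta_t=X_tX_t'(\delta_tI+X_tX_t')^{-1}$, so that $0\preceq\Theta_t\preceq I$. Equation (2.3) becomes

$$r_{t+1}-r_t=\frac{\gamma_t}{\delta_t}X_t'(y_t+z_t),\qquad z_t=-\Theta_ty_t+(I-\Theta_t)D_tr_t.$$

The triangular matrix with entries $(\alpha\lambda)^{k-m}$, $k\ge m$, has norm at most $1/(1-\alpha)$. Consequently,

$$\|z_t\|\le\|\Theta_ty_t\|+C\|X_{t+1}r_t\|.\tag{5.2}$$

Fix $j$, write $n=n_j$, and let $F_j=\max_{n\le t\le2n}\|\Phi r_t\|_\pi$. For $n\le t<2n$, extend $y_t$ and $z_t$ by zeros to length $2n+1$. Let $\bar y$ and $\bar z$ be their averages over this range, with weights proportional to $\gamma_t/\delta_t$. Let $\Xi$ be the $(2n+1)\times n$ matrix with entries $x_m(j,i)$, $0\le m\le2n$.

The $j$th group of coordinates of $r_{2n}-r_n$ equals

$$T_j^{-1/2}\Big(\sum_{t=n}^{2n-1}\frac{\gamma_t}{\delta_t}\Big)\Xi'(\bar y+\bar z),$$

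and the sum in parentheses is at least $T_j/(2n)$. The features are orthogonal in $L^2(\pi)$, and those in group $j$ have norm $T_j^{-1/2}$. It follows that

$$2F_j\ge\|\Phi(r_{2n}-r_n)\|_\pi\ge\frac{\|\Xi'\bar y\|-\|\Xi\|\,\|\bar z\|}{2n}.\tag{5.3}$$

*The main term.* For $0\le m<n$,

$$\bar y(m)-\alpha\lambda\bar y(m+1)=g(x_m,x_{m+1})=\pm1,$$

so $\|\bar y\|\ge\sqrt n/2$. The vector $\bar y$ depends only on the signs $x_k(0)$, and is therefore independent of $\Xi$. Given $\bar y$, the $n$ coordinates of $\Xi'\bar y$ are independent, with second moment $\|\bar y\|^2$ and fourth moment at most $3\|\bar y\|^4$. By Chebyshev's inequality, with probability at least $1-8/n$,

$$\|\Xi'\bar y\|\ge\sqrt{n/2}\,\|\bar y\|\ge n/3.\tag{5.4}$$

*The remainder.* The signs of groups $1,\ldots,j$ at times $0,\ldots,2n$ form a matrix with $2n+1$ rows and at most $2n$ columns, which contains $\Xi$. By Theorem 5.1, its norm is at most $C\sqrt n$ with probability tending to 1 as $j\to\infty$. On this event, we separate these groups from the later ones and use (5.1) to obtain, for $n\le t<2n$,

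$$\|X_{t+1}r_t\|\le C\sqrt n\,\|\Phi r_t\|_\pi+\sqrt{2(2n+1)w_{j+1}}\,\|r_t\|\le C\sqrt n\,F_j+3(1+\|r_0\|).\tag{5.5}$$

It remains to bound $\Theta_ty_t$. For any fixed $i$, the matrix $X_tX_t'$ is the sum of two positive semidefinite matrices. The first, from groups $1,\ldots,i$, has rank at most $2n_i$. The second has trace at most $2(t+1)w_{i+1}$. By Weyl's inequalities, the eigenvalues of $X_tX_t'$ other than the $2n_i$ largest sum to at most that trace. Thus

$$\operatorname{tr}\Theta_t\le2n_i+2(t+1)w_{i+1}/\delta_0.$$

Since $i$ is arbitrary, $\operatorname{tr}\Theta_t=o(t)$ uniformly over trajectories. The costs are independent signs and are independent of $\Theta_t$, so

$$E\big[\|\Theta_ty_t\|^2\big]\le(1-\alpha)^{-2}E[\operatorname{tr}\Theta_t]=o(t).$$

Hence the weighted average of $\|\Theta_ty_t\|/\sqrt n$ over $n\le t<2n$ tends to zero in mean as $j\to\infty$.

Combining this fact with (5.2)–(5.5), we find that, with probability tending to 1,

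$$2F_j\ge\frac16-CF_j-\frac1{12}.$$

Therefore $\Pr(F_j\ge c_2)\to1$ for some $c_2>0$ depending only on $\alpha$. The probability that $F_j\ge c_2$ for infinitely many $j$ is at least $\limsup_j\Pr(F_j\ge c_2)$, which equals 1. Thus $\limsup_t\|\Phi r_t\|_\pi\ge c_2$ with probability 1. **Q.E.D.**

## 6. REFERENCES

[BBN04] Bertsekas, D. P., Borkar, V. S., and Nedić, A., "Improved Temporal Difference Methods with Linear Function Approximation," in Handbook of Learning and Approximate Dynamic Programming, IEEE Press, 2004; also Report LIDS-P-2573, MIT.

[BKB22] Berthier, E., Kobeissi, Z., and Bach, F., "A Non-asymptotic Analysis of Non-parametric Temporal-Difference Learning," arXiv:2205.11831, 2022.

[Boy02] Boyan, J. A., "Technical Update: Least-Squares Temporal Difference Learning," Machine Learning, 49, 2002.

[CBD21] Chandak, S., Borkar, V. S., and Dolhare, H., "A Concentration Bound for LSPE(λ)," arXiv:2111.02644, 2021.

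[DuW22] Duan, Y., and Wainwright, M. J., "Policy Evaluation from a Single Path: Multi-step Methods, Mixing and Mis-specification," arXiv:2211.03899, 2022.

[DWW21] Duan, Y., Wang, M., and Wainwright, M. J., "Optimal Policy Evaluation Using Kernel-Based Temporal Difference Methods," arXiv:2109.12002, 2021.

[FiS20] Fischer, S., and Steinwart, I., "Sobolev Norm Learning Rates for Regularized Least-Squares Algorithms," J. of Machine Learning Research, 21, 2020.

[HaG98] Hanke, M., and Groetsch, C. W., "Nonstationary Iterated Tikhonov Regularization," J. of Optimization Theory and Applications, 98, 1998.

[JuP07] Jung, T., and Polani, D., "Kernelizing LSPE(λ)," Proc. IEEE Symposium on Approximate Dynamic Programming and Reinforcement Learning, 2007, pp. 338–345.

[MeT09] Meyn, S., and Tweedie, R. L., Markov Chains and Stochastic Stability, 2nd edition, Cambridge University Press, 2009.

[Min17] Minsker, S., "On Some Extensions of Bernstein's Inequality for Self-Adjoint Operators," Statistics and Probability Letters, 127, 2017.

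[NeB03] Nedić, A., and Bertsekas, D. P., "Least Squares Policy Evaluation Algorithms with Linear Function Approximation," Discrete Event Dynamic Systems, 13, 2003, pp. 79–110.

[RWY14] Raskutti, G., Wainwright, M. J., and Yu, B., "Early Stopping and Non-parametric Regression: An Optimal Data-Dependent Stopping Rule," J. of Machine Learning Research, 15, 2014.

[Tro15] Tropp, J. A., "An Introduction to Matrix Concentration Inequalities," Foundations and Trends in Machine Learning, 8, 2015, pp. 1–230.

[TsV97] Tsitsiklis, J. N., and Van Roy, B., "An Analysis of Temporal-Difference Learning with Function Approximation," IEEE Transactions on Automatic Control, 42, 1997, pp. 674–690.

[Ver18] Vershynin, R., High-Dimensional Probability, Cambridge University Press, 2018.

[Yu94] Yu, B., "Rates of Convergence for Empirical Processes of Stationary Mixing Sequences," Annals of Probability, 22, 1994.

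[YuB09] Yu, H., and Bertsekas, D. P., "Convergence Results for Some Temporal Difference Methods Based on Least Squares," IEEE Transactions on Automatic Control, 54, 2009, pp. 1515–1531.
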